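# Generalized Bundle Methods Without Compactness: A Sharp Symmetry Condition on the Stabilizing Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized bundle methods minimize a convex function $f$ by adding a convex stabilizing term to a lower model of $f$. Frangioni's main convergence theorems for an unlimited number of serious steps require $f$ to be $^*$-compact. We replace this hypothesis with a condition on the stabilizing term, keeping the usual assumptions on null steps. In particular, for terms $tD(\cdot/t)$ with $D$ differentiable at $0$ and $t$ bounded away from zero, the function values converge to the infimum for every convex $f$, provided that the asymmetry of the level sets of $D$ is bounded along some sequence of levels tending to zero. Every even $D$ of this kind qualifies, however anisotropic. We also treat general families of stabilizing terms and the case $t\to\infty$. The condition on $D$ is sharp in two senses. For semialgebraic $D$, it is necessary and sufficient for all block sums of $D$ to give convergence on all convex functions. Moreover, an asymmetry that diverges arbitrarily slowly can make the method fail on $\|x\|-x_1$ in the plane.

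**Key words.** nondifferentiable optimization, bundle methods, unbounded level sets

**AMS subject classifications.** 90C25

**Introduction.** Consider the problem

$$(\Pi)\qquad v(\Pi)=\inf_x f(x)\ge-\infty, \tag{0.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and is accessed through function values and subgradients. A bundle method computes its next trial point by minimizing a lower model of $f$ plus a *stabilizing term* $D_t$, which penalizes the displacement from a current point $\bar x$. Frangioni [Fr02] developed a convergence theory in which $D_t$ is an almost arbitrary convex function.

That generality is paid for with a hypothesis on $f$. The main results [Fr02, Theorems 6.4 and 7.1] assume that $f$ is *$^*$-compact*: whenever $L\ge l>v(\Pi)$, the set $\{f\le L\}$ lies within bounded distance of $\{f\le l\}$. This excludes functions as simple as $\|x\|-x_1$, which is the Lagrangian dual function of a linear problem over a disc. The alternatives offered in [Fr02] are to assume an asymptotic complementary slackness property of the iterates or to permit only finitely many changes of $\bar x$. Quadratic stabilization needs none of this [CL93], but its analysis rests on a distance estimate that general terms lack.

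We show that the property that matters is a weak form of central symmetry. For a convex function $D$ minimized at $D(0)=0$, define its *asymmetry* at level $\eta>0$ by

$$\kappa_D(\eta)=\min\{\kappa\ge1:\ -\{D\le\eta\}\subseteq\kappa\{D\le\eta\}\}.$$

For $D_t=tD(\cdot/t)$ with $D$ differentiable at $0$, our condition is

$$\liminf_{\eta\downarrow0}\kappa_D(\eta)<\infty. \tag{0.2}$$

Under (0.2), or its counterpart for general families $D_t$, and under standard rules for $t$ and for the null steps, the algorithms of [Fr02] minimize every convex function (Theorems 4.3 and 5.1). Asymptotic complementary slackness along a subsequence becomes a conclusion. No angle condition between steps and subgradients is involved: $D(d)=d_1^2+d_2^4$ is covered, for instance.

We also prove two converses. If a semialgebraic $D$ violates (0.2), then the method stabilized by a sum of sufficiently many copies of $D$ fails on some convex function (Theorem 6.3). Without semialgebraicity, no divergent bound on $\kappa_D$, however slow, can replace (0.2) (Theorem 6.4). Thus $^*$-compactness cannot simply be deleted from the theorems of [Fr02].

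The paper is organized as follows. Sections 1–3 describe the master problems, the conditions on $D_t$, and the algorithms. Sections 4 and 5 prove convergence of the two-level and three-level algorithms, and section 6 proves the converses. Extensions, comparisons, and conclusions occupy sections 7–9.

We write $uv$ for the scalar product, $\|\cdot\|$ for the Euclidean norm, and $B(\rho)$ for the closed ball of radius $\rho$ about $0$. For a function $g$, $g^*$ is its conjugate and $S_\eta(g)=\{x:g(x)\le\eta\}$. We set $s_+=\max\{s,0\}$. The relation $\asymp$ means that the ratio of the two sides lies between positive constants.

## 1. Master problems and duality

A *model* is a proper closed convex function $f_\beta\le f$, built from a bundle $\beta$ of oracle answers. The *cutting plane model* is the maximum of the linearizations, or *cuts*, stored in $\beta$. Given $\bar x$ and $t>0$, the primal and dual master problems are

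$$\inf_d\{f_\beta(\bar x+d)+D_t(d)\}, \tag{1.1}$$

$$\inf_z\{f_\beta^*(z)-z\bar x+D_t^*(-z)\}. \tag{1.2}$$

Under (P1)–(P3) below they have solutions $d^*$ and $z^*$, and these satisfy $d^*\in\partial D_t^*(-z^*)$ and $z^*\in\partial f_\beta(\bar x+d^*)$ [Fr02, Lemmas 2.1 and 5.1]. Put

$$\alpha^*=f_\beta^*(z^*)-z^*\bar x+f(\bar x). \tag{1.3}$$

Since $f_\beta^*\ge f^*$, Fenchel's inequality gives $\alpha^*\ge0$ and

$$f(\bar x)-f(y)\le\alpha^*+z^*(\bar x-y)\qquad\forall y. \tag{1.4}$$

The two subgradient relations show that the *predicted decrease* is

$$a:=f(\bar x)-f_\beta(\bar x+d^*)=\alpha^*+D_t(d^*)+D_t^*(-z^*). \tag{1.5}$$

## 2. Conditions on $D_t$

Throughout, the functions $D_t$, $t>0$, are closed and convex and satisfy the axioms of [Fr02]:

- (P1) $D_t\ge0$ and $D_t(0)=0$.
- (P2) $S_\eta(D_t)$ is a compact neighborhood of $0$ for each $\eta>0$.
- (P3) $D_t(d)/\|d\|\to\infty$ as $\|d\|\to\infty$.
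- (P4) $D_t$ is nonincreasing in $t$.
- (P5) $D_t(d)\to0$ as $t\to\infty$, for each $d$.

In sections 4 and 5, (P3) serves only to make the master problems solvable. The following property is assumed only where stated:

- (P5′) Each $D_t$ is differentiable at $0$; equivalently, $D_t^*$ vanishes only at $0$.

A *kernel* is a single closed convex function $D$ satisfying (P1)–(P3) and (P5′). It generates a family with all the above properties, namely

$$D_t=tD(\cdot/t),\qquad D_t^*=tD^*. \tag{2.1}$$

Our analysis uses the *normalized level sets* $K_{t,\eta}=\eta^{-1}S_\eta(D_t)$.

**Lemma 2.1.**

(i) *$K_{t,\eta}$ grows when $t$ increases and when $\eta$ decreases.*

(ii) *Let $\rho>0$. Then $B(\rho)\subseteq K_{t,1}$ for all large $t$. Under* (P5′)*, for each fixed $t$, $B(\rho)\subseteq K_{t,\eta}$ for all small $\eta$.*

(iii) *If $D_t^*(-z)\le\eta$, then $-zu\le2$ for all $u\in K_{t,\eta}$.*

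*Proof.* We have $u\in K_{t,\eta}$ if and only if $D_t(\eta u)/\eta\le1$. This quotient is nonincreasing in $t$ by (P4) and nondecreasing in $\eta$ by convexity, which gives (i). It tends to zero in both limits of (ii), so (ii) follows by considering the vertices of a cube containing $B(\rho)$. For (iii), use $-z(\eta u)\le D_t^*(-z)+D_t(\eta u)\le2\eta$. ∎

We introduce two new conditions, relative to a set $T$ of values of $t$.

- (P6) There is $\kappa\ge1$ such that every ball $B(\rho)$ lies in a bounded set $G$, called a *gate*, with the following property: for all $t\in T$ and $\eta\in(0,1]$,
$$K_{t,\eta}\subseteq G\qquad\text{or}\qquad-G\subseteq\kappa K_{t,\eta}.$$
- (P6′) $\displaystyle\liminf_{\eta\downarrow0}\ \sup_{t\in T}\kappa_{D_t}(\eta)<\infty$.

In words, (P6) says that a normalized level set which does not fit inside a gate contains a fixed fraction of the reflected gate. It will allow $t$ to move up and down freely. Condition (P6′) holds for every family of even functions and will be used when $t$ is nondecreasing along the serious steps.

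**Theorem 2.2.**

(i) *For the family* (2.1) *and any nonempty $T$,* (P6) *is equivalent to* (0.2).

(ii) *If $D_t=D/t$, where $D$ is a finite kernel satisfying* (0.2)*, then* (P6) *holds on every interval $[\underline t,\bar t]\subset(0,\infty)$.*

(iii) (P6) *holds if there is $\kappa$ such that, for all $t\in T$ and $\eta\in(0,1]$, some $r>0$ satisfies $B(r)\subseteq K_{t,\eta}\subseteq B(\kappa r)$.*

*Proof.* For (i) and (ii), write $K_\eta=\eta^{-1}S_\eta(D)$. Under (0.2) there is $\kappa$ such that, for every $\rho$, some $\bar\eta$ satisfies $K_{\bar\eta}\supseteq B(\rho)$ and $-K_{\bar\eta}\subseteq\kappa K_{\bar\eta}$.

In (i), $K_{t,\eta}=K_{\eta/t}$. This set either lies in $K_{\bar\eta}$ or contains it, so $K_{\bar\eta}$ is a gate.

Conversely, assume (P6). Fix $t\in T$ and any $\eta_0\in(0,1/t]$, and take a gate $G\supseteq K_{\eta_0}$. By Lemma 2.1(ii), the sequence $\eta_0,\eta_0/2,\eta_0/4,\dots$ has a last term $\eta$ with $K_\eta\subseteq G$. Then
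$$-K_\eta\subseteq-G\subseteq\kappa K_{\eta/2}\subseteq2\kappa K_\eta .$$
Hence $\kappa_D(\eta)\le2\kappa$, and (0.2) follows because $\eta_0$ was arbitrary.

In (ii), $K_{t,\eta}=tK_{t\eta}$. Take $G=\bar tK_{\bar\eta}$. If $t\eta\ge\bar\eta$, then $K_{t,\eta}\subseteq G$. Otherwise $-G\subseteq(\kappa\bar t/\underline t)K_{t,\eta}$.

In (iii), take $G=B(\rho)$. If $K_{t,\eta}\not\subseteq G$, then $\kappa r>\rho$, and so $-G\subseteq\kappa K_{t,\eta}$. ∎

Part (iii) covers penalties and trust regions defined by any fixed norm. Part (i) goes much further, since the level sets may become arbitrarily elongated. They may even be arbitrarily asymmetric outside a sparse sequence of levels.

## 3. The bundle algorithm

We use the two algorithms of [Fr02, section 4], with unit steps along $d^*$ and the standard descent test. Fix $m\in(0,1)$ and $\mu\ge1$. An iteration of the *two-level algorithm* with tolerance $\varepsilon\ge0$ proceeds as follows.

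1. Solve (1.1) and (1.2).
2. Either keep $\bar x$ (a *null step*, NS) or replace it with $\bar x+d^*$ (a *serious step*, SS). An SS is allowed only if
$$f(\bar x+d^*)\le f(\bar x)-ma. \tag{3.1}$$
3. Stop if the quantities of step 1 satisfy $\alpha^*+\mu D_t^*(-z^*)\le\varepsilon$. Otherwise update $\beta$ and $t$.

The *three-level algorithm* calls the two-level algorithm repeatedly, each time from the last current point. The $l$th call uses a tolerance $\varepsilon_l$ and keeps $t\ge\underline t_l$, where $\varepsilon_l\to0$ and $\underline t_l\to\infty$.

For the null steps we adopt rule (4.iii) and the standing assumption of [Fr02, section 6]:

- (NS) In an infinite sequence of consecutive NS, (3.1) holds only finitely often, and $f(\bar x+d^*)-f_\beta(\bar x+d^*)\to0$.

Sufficient conditions for this limit are given in [Fr02, section 5]. For example, it holds for the cutting plane model if $t$ is constant along the sequence and every cut is kept. If $D_t$ is strictly convex, aggregation down to two cuts is also allowed.

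When (3.1) fails, $f(\bar x+d^*)-f_\beta(\bar x+d^*)>(1-m)a$. Hence (NS) implies $a\to0$ along every infinite sequence of consecutive NS.

## 4. Convergence of SS sequences (2nd level)

We index the SS by $i=0,1,\dots$ and write $\bar x_i,t_i,f_i,d_i,z_i,\alpha_i,a_i$ for the corresponding data. Thus $\bar x_{i+1}=\bar x_i+d_i$. When there are infinitely many SS, we consider three regimes:

- (T1) (P5′) holds and $\inf_i t_i>0$.
- (T2) $D_t$ is generated by a kernel as in (2.1), and $\sum_i t_i=\infty$.
- (T3) $t_i\to\infty$.

Our symmetry hypothesis is the following.

- (S) Either (P6) holds on $T=\{t_i\}$, or the sequence $t_i$ is nondecreasing and (P6′) holds on $T=\{t_i\}$.

By (1.4), the task is to control $z_i\bar x_i$ when the points $\bar x_i$ may be unbounded. We select iterations at which the product of $z_i$ with every earlier step is dominated by one summable sequence.

**Lemma 4.1.** *Suppose that there are infinitely many SS, that $\sum_i a_i<\infty$, and that* (S) *and one of* (T1)–(T3) *hold. Put $b_i=a_i+2^{-i}$. Then there are a constant $\kappa$ and indices $i(r)\to\infty$ such that $z_{i(r)}\to0$ and*

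$$z_{i(r)}d_j\le2\kappa b_j\qquad\forall j<i(r). \tag{4.1}$$

*Proof.* Write $K^j=K_{t_j,b_j}$. By (1.5), $d_j/b_j\in K^j$. It therefore suffices to find indices $i(r)\to\infty$ and sets $G_r$, containing balls about $0$ with radii tending to infinity, such that for large $r$

$$K^j\subseteq G_r\quad\forall j<i(r),\qquad z_{i(r)}u\le2\kappa\quad\forall u\in G_r. \tag{4.2}$$

Assume first that (P6) holds. The union of the sets $K^i$ is unbounded by Lemma 2.1(i) and (ii). Indeed:

- under (T1), $K^i\supseteq K_{\underline t,b_i}$ with $\underline t=\inf_j t_j$, and $b_i\to0$;
- under (T2), $K^i=K_{1,b_i/t_i}$, and $\liminf b_i/t_i=0$ because $\sum b_i<\infty=\sum t_i$;
- under (T3), $K^i\supseteq K_{t_i,1}$ for large $i$.

Let $G_r\supseteq B(r)$ be a gate, and let $i(r)$ be the first index $i$ with $K^i\not\subseteq G_r$. Each $K^i$ is bounded, so $i(r)\to\infty$. For large $r$ we have $b_{i(r)}\le1$, and (P6) gives $-G_r\subseteq\kappa K^{i(r)}$. Now (1.5) and Lemma 2.1(iii) yield (4.2).

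Assume instead that $t_i$ is nondecreasing and (P6′) holds. Choose $\kappa$ and levels $\eta_r\downarrow0$ in $(0,1]$ such that $\kappa_{D_{t_i}}(\eta_r)\le\kappa$ for all $i$ and $r$. Let $i(r)$ be the first index with $b_i\le\eta_r$. Since all $b_i$ are positive, $i(r)\to\infty$.

Put $G_r=K_{t_{i(r)},\eta_r}$. The first half of (4.2) follows from Lemma 2.1(i). The second follows from $-G_r\subseteq\kappa G_r$ and Lemma 2.1(iii). Finally, $G_r$ contains both $K_{t_0,\eta_r}$ and $K_{t_{i(r)},1}$, so in each regime it contains balls with radii tending to infinity. ∎

**Theorem 4.2.** *Let $f$ be any finite convex function. Suppose that there are infinitely many SS and that* (S) *and one of* (T1)–(T3) *hold. Then $f(\bar x_i)\to v(\Pi)$. If $v(\Pi)$ is finite, then along a subsequence*

$$z_i\to0,\qquad z_i\bar x_i\to0,\qquad f_i^*(z_i)\to-v(\Pi). \tag{4.3}$$

*Proof.* Let $\underline f$ be the limit of the nonincreasing sequence $f(\bar x_i)$. There is nothing to prove if $\underline f=-\infty$. Otherwise (3.1) gives $\sum a_i<\infty$, so $\alpha_i\to0$ and Lemma 4.1 applies. For fixed $J$ and $i=i(r)>J$,

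$$z_i\bar x_i=z_i\bar x_J+\sum_{j=J}^{i-1}z_id_j\le z_i\bar x_J+2\kappa\sum_{j\ge J}b_j .$$

Letting first $r\to\infty$ and then $J\to\infty$ gives $\limsup_r z_{i(r)}\bar x_{i(r)}\le0$. By lower semicontinuity of $f^*$, the inequality $f^*\le f_i^*$, and (1.3), along $i=i(r)$ we obtain

$$-v(\Pi)=f^*(0)\le\liminf f_i^*(z_i)\le\limsup f_i^*(z_i)\le-\underline f\le-v(\Pi).$$

Equality therefore holds throughout. Using (1.3) once more gives $z_i\bar x_i\to0$ along this subsequence. ∎

We can now state the counterpart of [Fr02, Theorem 6.4].

**Theorem 4.3.** *Run the two-level algorithm with $\varepsilon=0$ on any finite convex function. Assume* (P5′), (NS)*, and* (S)*, and let $t$ be bounded away from zero. Then the algorithm either stops at a minimizer or satisfies $f(\bar x)\to v(\Pi)$.*

*In particular, this holds for the family* (2.1) *under* (0.2) *and* (NS)*, with any $t$-strategy bounded away from zero. For this family, $\sum t_i=\infty$ can replace the lower bound on $t$ when there are infinitely many SS.*

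*Proof.* If the algorithm stops, then $\alpha^*=0$ and, by (P5′), $z^*=0$. Optimality follows from (1.4). If there are infinitely many SS, apply Theorem 4.2.

Otherwise $\bar x$ is eventually fixed, and $a\to0$ by (NS). Then $\alpha^*\to0$ and $D_t^*(-z^*)\to0$. Since $t$ is bounded away from zero, Lemma 2.1 gives $z^*\to0$, and (1.4) shows that $\bar x$ is optimal.

The last two assertions follow from Theorem 2.2(i) and regime (T2). ∎

When $t$ ranges over a compact interval, convergence is uniform in $f$. The following bound involves no information about the level sets of $f$, so it is informative for $^*$-compact functions too.

**Theorem 4.4.** *Assume* (P5′)*, let* (P6) *hold on $[\underline t,\bar t]\subset(0,\infty)$, and keep $t$ in this interval. For all $\delta,\Delta,\rho>0$ there is an integer $I$, depending only on these numbers, on $m$, and on $\{D_t:\underline t\le t\le\bar t\}$, with the following property. If $f$ is convex, $\|\bar x_0-y\|\le\rho$, and $f(\bar x_0)-f(y)\le\Delta$, then every run that makes $I$ serious steps satisfies $f(\bar x_I)\le f(y)+\delta$.*

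*Proof.* Choose $R$ with $S_{\Delta/m}(D_{\bar t})\subseteq B(R)$, and put $\tau=\min\{1,\delta/(4\kappa)\}$. Starting from $I_0=0$, choose recursively a gate $G_l$ and a level $\eta_l\in(0,1]$, and define $I_{l+1}$, so that

$$G_l\supseteq B\big(4\kappa(\rho+RI_l)/\delta\big),\qquad K_{\underline t,\eta_l}\not\subseteq G_l,\qquad I_{l+1}=I_l+\lceil\tau/\eta_l\rceil .$$

Let $L=\lfloor\Delta/(m\tau)\rfloor+1$ and $I=I_L$.

Suppose that $f(\bar x_I)>f(y)+\delta$. Then $\sum_{j<I}a_j\le\Delta/m$, so $\|d_j\|\le R$ for $j<I$. Moreover, for some $l<L$ the sum of the $a_j$ over the window $I_l\le j<I_{l+1}$ is less than $\tau$. In this window all $a_j$ are less than $1$, and some $a_j$ is less than $\eta_l$.

Hence the window has a first index $i$ such that $K_{t_i,\max\{a_i,\eta_l\}}\not\subseteq G_l$. By (P6) and Lemma 2.1(iii), $z_iu\le2\kappa$ on $G_l$. For $I_l\le j<i$ we must have $a_j>\eta_l$ and $d_j/a_j\in G_l$. Thus (1.4) gives

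$$f(\bar x_i)-f(y)\le a_i+2\kappa\sum_{j=I_l}^{i-1}a_j+\|z_i\|(\rho+RI_l)\le2\kappa\tau+\frac\delta2\le\delta .$$

This contradicts $f(\bar x_i)\ge f(\bar x_I)$. ∎

## 5. Convergence of the 3rd level

The three-level algorithm does not need (P5′). The next result dispenses both with the $^*$-compactness of [Fr02, Theorem 7.1] and with the restriction to finitely many SS of [Fr02, Theorem 7.2].

**Theorem 5.1.** *Run the three-level algorithm on any finite convex function, and assume that every call terminates. If there are infinitely many SS, assume either* (S) *or*

$$\liminf_{i\to\infty}D_{t_i}(\bar x_0-\bar x_i)=0. \tag{5.1}$$

*Then $f(\bar x)\to v(\Pi)$.*

*Proof.* Suppose that there are finitely many SS. Along the final iterations of the calls, $\alpha^*\to0$, $D_t^*(-z^*)\to0$, and $t\to\infty$. Lemma 2.1(ii) and (iii) with $\eta=1$ give $z^*\to0$. By (1.4), the last current point is optimal.

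If there are infinitely many SS, then (T3) holds, and under (S) Theorem 4.2 applies. Under (5.1) we may assume that $f(\bar x_i)$ is bounded below. Then $a_i\to0$, and $z_i\to0$ as above. For every $y$, (1.4), (1.5), and Fenchel's inequality give

$$f(\bar x_i)-f(y)\le a_i+D_{t_i}(\bar x_0-\bar x_i)+z_i(\bar x_0-y).$$

The lower limit of the right-hand side is zero. ∎

Condition (5.1) is a safeguard available for every family $D_t$. By (P4) and (P5), one can always keep $t$ so large that $D_t(\bar x_0-\bar x_i)\le1/(i+1)$. Section 6.2 shows that $t\to\infty$ alone does not suffice.

## 6. Necessity of the conditions

### 6.1. Semialgebraic kernels

For a kernel $D$ on $\mathbb R^n$, the *block sum*

$$D^{[N]}(d^1,\dots,d^N)=D(d^1)+\dots+D(d^N)$$

is a kernel on $\mathbb R^{nN}$. For $n=1$ these are the usual separable stabilizing terms. In this subsection $S_a=S_a(D)$, and $\sigma_a$ is the support function of $S_a$. We repeatedly use the fact that $d\in\partial D^*(p)$ implies $D(d)+D^*(p)=pd$, so that each summand is at most $pd$.

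**Lemma 6.1.** *For every unit vector $e$ and every $a>0$ there are $p=\theta e$ with $\theta>0$, and $d\in\partial D^*(p)$, such that*
$$pd=a,\qquad\tfrac12\sigma_a(e)\le ed\le\sigma_a(e).$$

*Proof.* The function $D^*$ is finite by (P3) and grows at least linearly by (P2). Hence $D^*(\theta e)-a\ln\theta$ has a minimizer on $(0,\infty)$. The optimality condition provides $d\in\partial D^*(\theta e)$ with $\theta ed=a$. Then $d\in S_a$, which gives the upper bound. For $u\in S_a$ we have $pu\le D^*(p)+D(u)\le2pd$, which gives the lower bound. ∎

We call $(p,d)$ an *$(e,a)$-pair*.

Now suppose that $D$ is *semialgebraic*, meaning that its epigraph is. By the Tarski–Seidenberg theorem, the functions of $a$ considered below are semialgebraic. We use the standard fact that a positive semialgebraic function on $(0,1]$ is $\asymp a^w$ as $a\downarrow0$, for some rational $w$; see, e.g., [DM96].

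**Lemma 6.2.** *Let $D$ be a semialgebraic kernel violating* (0.2)*. There exist a subspace $E$ with orthogonal projection $\pi$, a unit vector $e\in E$, and constants $c\in(0,1)$, $w\in[0,1)$, and $w'>0$ with $w'\ge w$, such that $\sigma_a(e)\asymp a^w$ and the following holds. For every small $a>0$ there are $p^\pm\in E$ and $d^\pm\in\partial D^*(p^\pm)$ with*

$$p^+d^+\le a,\quad p^-d^-\le a,\quad p^-d^+\ge-a,\quad p^+d^-\le-a^{1-c},\quad\|\pi d^\pm\|=O(a^{w'}). \tag{6.1}$$

*Proof.* If $g\ne0$ and $\sigma_0(g)=0$, then $\sigma_a(g)\to0$ by compactness, while $\sigma_a(g)/a\to\infty$ by Lemma 2.1(ii). The exponent of $\sigma_a(g)$ therefore lies in $(0,1)$.

*Case 1: $0$ is in the relative interior of $S_0$.* This includes $S_0=\{0\}$. Let $E=S_0^\perp$.

Suppose that $-\pi S_a\subseteq\kappa\pi S_a$, with $a\le1\le\kappa$. Each $d\in S_a$ then satisfies $-d=\kappa d'+u$ for some $d'\in S_a$ and some $u\in\operatorname{span}S_0$ of norm $O(\kappa)$. Thus $u\in C\kappa S_0$, with $C$ independent of $a$ and $\kappa$, and so $\kappa_D(a)\le(1+C)\kappa$.

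Since $\kappa_D(a)\to\infty$, it follows that $E\neq\{0\}$ and
$$\max\{\sigma_a(-g)/\sigma_a(g):g\in E,\ \|g\|=1\}\to\infty .$$
By semialgebraicity there is $c\in(0,1)$ such that, for each small $a$, some unit vector $g\in E$ satisfies $\sigma_a(-g)\ge2a^{-c}\sigma_a(g)$. Let $(p^\pm,d^\pm)$ be $(\pm g,a)$-pairs. Then $-gd^-\ge a^{-c}gd^+>0$, and hence

$$p^+d^-=a\,\frac{gd^-}{gd^+}\le-a^{1-c},\qquad p^-d^+=a\,\frac{gd^+}{gd^-}\ge-a .$$

Among the vectors of an orthonormal basis of $E$ and their negatives, let $e$ minimize the exponent $w$ of $\sigma_a(e)$. Then $w\in(0,1)$, and the points of $\pi S_a$ have norm $O(a^w)$. Take $w'=w$.

*Case 2: $0$ is not in the relative interior of $S_0$.* A nontrivial supporting hyperplane at $0$ provides a unit vector $e$ and a point $\bar d\in S_0$ with $\sigma_0(-e)=0<e\bar d$. Take $E=\mathbb Re$ and $w=0$, and write $\sigma_a(-e)\asymp a^\gamma$ with $\gamma\in(0,1)$.

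Let $(p^+,d^+)$ be a $(-e,a)$-pair. Put $p^-=0$ and $d^-=a^{\gamma/2}\bar d\in S_0=\partial D^*(0)$. Then $\|\pi d^+\|\asymp a^\gamma$, $\|p^+\|\asymp a^{1-\gamma}$, and $-p^+d^-\asymp a^{1-\gamma/2}$. Thus (6.1) holds with $c=\gamma/3$ and $w'=\gamma/2$. ∎

**Theorem 6.3.** *For a semialgebraic kernel $D$ on $\mathbb R^n$, the following are equivalent.*

(a) *Condition* (0.2) *holds.*

(b) *For every $N$ and every finite convex $f$ on $\mathbb R^{nN}$, every run of the two-level algorithm with kernel $D^{[N]}$, $t\equiv1$, and $\varepsilon=0$ that satisfies* (NS) *either stops at a minimizer or has $f(\bar x)\to v(\Pi)$.*

*If* (a) *fails, then for some $N$ there are a Lipschitz convex $f$ with $\min f=0$ and an infinite run of serious steps on which $f(\bar x)>1$. This run is possible with any models that majorize the cut at the current point, including $f_\beta=f$.*

*Proof.* Let $D^{[N]}(d)\le\eta$ and $\kappa=\kappa_D(\eta)$. Each block satisfies $D(-d^j/\kappa)\le\eta$, so convexity gives $D(-d^j/(N\kappa))\le\eta/N$. Hence $\kappa_{D^{[N]}}\le N\kappa_D$, and (a) implies (b) by Theorem 4.3.

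Now let (a) fail. We construct a run in phases. In each phase, one block returns slowly from an earlier displacement while the next block is displaced cheaply. An additional block makes all these motions compatible with a single convex function.

*Step 1: the vectors.* With the data of Lemma 6.2, put
$$\xi=c/4,\qquad\zeta=(1+\xi)w'-w>0,$$
and choose an integer $M\ge3$ with $\zeta(1+\xi)^{M-1}\ge2$. Let
$$a_{k+1}=a_k^{1+\xi},\qquad\nu_k=\lceil a_k^{\xi-1}\rceil\qquad(k\ge0),$$
where $a_0>0$ is sufficiently small. All implied constants below are independent of $a_0$ and of the indices.

Let $(\theta_ke,u_k)$ be an $(e,a_k)$-pair. Since $\theta_k\asymp a_k^{1-w}$, we may assume that $\theta_{k+1}\le\theta_k/8$ and $a_{k+1}\le a_k/8$. Let $p_k^\pm,d_k^\pm$ satisfy (6.1) with $a=a_{k+1}$.

We use $N=M+1$ blocks: one *axial* block and $M$ *cyclic* blocks indexed modulo $M$. Define $P_k,V_k\in\mathbb R^{nN}$ by the following table, all other blocks being zero.

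| | axial block | cyclic block $k$ | cyclic block $k+1$ |
|---|---|---|---|
| $P_k$ | $\theta_ke$ | $p_k^+$ | $p_{k+1}^-$ |
| $V_k$ | $u_k$ | $d_k^+$ | $d_{k+1}^-$ |

Then $P_k\in\partial D^{[N]}(V_k)$ and $a_k\le P_kV_k\le3a_k$. The vectors $P_k$ are bounded, because their blocks lie in the compact set $S_1(D^*)$.

*Step 2: an ordering property.* We claim that

$$P_kV_l\le P_lV_l\quad\text{if }k>l,\qquad P_kV_l\ge P_lV_l\quad\text{if }k<l. \tag{6.2}$$

Split $P_kV_l=A_{kl}+C_{kl}$ into its axial and cyclic parts, so that
$$A_{kl}=a_l\theta_k/\theta_l\asymp a_k^{1-w}a_l^w .$$

Let $k>l$. Then $A_{kl}\le a_l/8$. The sum $C_{kl}$ has at most two nonzero terms, and Fenchel's inequality bounds each of them by $2a_{l+1}$. Hence $P_kV_l\le a_l\le P_lV_l$.

Let $k<l$. Then $A_{kl}\ge8a_l$, so it suffices to prove $C_{kl}\ge-A_{kl}/2$.

- If $l=k+1$, then $C_{kl}=p_l^-d_l^+\ge-a_{l+1}$.
- If $k+2\le l\le k+M-2$, the cyclic supports are disjoint and $C_{kl}=0$.
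- If $l\ge k+M-1$, then $a_l^\zeta\le a_k^2$. The blocks of $P_k$ are bounded and lie in $E$, so $|C_{kl}|=O(a_{l+1}^{w'})=O(a_l^{w+\zeta})$. Therefore $|C_{kl}|/A_{kl}=O(a_k)$, which is at most $1/2$ for small $a_0$.

This proves (6.2).

*Step 3: the function.* For small $a_0$ we have $\sum_k\nu_kP_kV_k\le6\sum_ka_k^\xi\le1$. Put

$$X_k=\sum_{l<k}\nu_lV_l,\qquad F_k=1+\sum_{l\ge k}\nu_lP_lV_l\in(1,2].$$

For $k\ge1$ we have $A_{k,k-1}\le P_{k-1}V_{k-1}$ and $C_{k,k-1}=p_k^+d_k^-\le-a_{k+1}^{1-c}$. Also $(1+\xi)^2(1-4\xi)\le1-2\xi$. Together with (6.2), these facts give, for small $a_0$,

$$P_kX_k\le1-\nu_{k-1}a_{k+1}^{1-c}\le1-a_{k-1}^{-\xi}\le-2. \tag{6.3}$$

Define
$$\ell_k(x)=F_k-P_k(x-X_k),\qquad f=\max\Big\{0,\ \sup_{k\ge1}\ell_k\Big\}.$$
By (6.3), $\ell_k(0)\le0$ for $k\ge1$. Since the slopes are bounded, $f$ is finite, convex, and Lipschitz, with $\min f=f(0)=0$.

For $k,l\ge1$, (6.2) gives

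$$\ell_k(X_l)-F_l=\begin{cases}\sum_{k\le j<l}\nu_j(P_j-P_k)V_j\le0,&l\ge k,\\[2pt]\sum_{l\le j<k}\nu_j(P_k-P_j)V_j\le0,&l<k.\end{cases}$$

Equality holds for $l=k$ and for $l=k+1$. Hence $f(X_l)=F_l$ for $l\ge1$. By convexity, $f=\ell_k$ on the segment $[X_k,X_{k+1}]$.

*Step 4: the run.* Start at $X_1$. At $\bar x=X_k+jV_k$, where $0\le j<\nu_k$, let the oracle return $-P_k$, so that the cut is $\ell_k$. A model with $\ell_k\le f_\beta\le f$ agrees with both $\ell_k$ and $f$ at $\bar x+V_k$. Since $P_k\in\partial D^{[N]}(V_k)$, the vectors $d^*=V_k$ and $z^*=-P_k$ solve the master problems.

The actual and predicted decreases coincide, so (3.1) holds and we take an SS. The algorithm does not stop, since $P_k\ne0$. All current points have value greater than $1$. ∎

For example, let $p,q>1$, and let $D(s)=|s|^p$ for $s\le0$ and $D(s)=s^q$ for $s\ge0$. The corresponding separable method minimizes all convex functions in all dimensions if and only if $p=q$.

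### 6.2. Slowly growing asymmetry

In this subsection $n=2$, subscripts on $x$, $\bar x$, and $d$ denote coordinates, and

$$f(x)=\|x\|-x_1,\qquad\min f=0 .$$

Call a run of either algorithm *regular* if it starts at $(2499,100)$, where $f=2$, always uses $t\le\bar x_1$, and uses only models that majorize the cut at the current point.

**Theorem 6.4.**

(i) *Let $\omega(\eta)\to\infty$ as $\eta\downarrow0$. There is a finite, differentiable, strongly convex kernel $D$, with $\kappa_D(\eta)\le\omega(\eta)$ for all small $\eta$, such that every regular run with the family* (2.1) *has $f(\bar x)>1$ throughout.*

(ii) *There are a family of even, finite, differentiable, strongly convex terms $D_t$ satisfying* (P1)–(P5)*, and a $t$-strategy with nonincreasing values in $(1,2]$, for which every regular run has $f(\bar x)>1$ throughout.*

*Proof.* We design $D^*$ so that the steps are almost tangent to the level curves of $f$, which are parabolas.

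*Step 1: geometry.* For $x_1,x_2>0$ put $s=f(x)/x_2\in(0,1)$. Direct calculation gives

$$s^2=\frac{f(x)}{\|x\|+x_1},\qquad-\nabla f(x)=q(s):=\frac{2s}{1+s^2}\,(s,-1). \tag{6.4}$$

For $j\ge1$ let $u_j=(1,1/(j+1))$ and $c_j=u_jq(1/j)>0$. The function
$$u_jq(s)=\frac{2s}{1+s^2}\Big(s-\frac1{j+1}\Big)$$
is nonpositive on $[0,1/(j+1)]$ and strictly increasing on $[1/(j+1),1]$. Also $\|q(s)\|\le2s$. Thus, for $k\ge1$, every point $p$ of the compact arc $q([1/(k+1),1/k])$ satisfies

$$\begin{gathered}u_jp<c_j\quad(j<k),\qquad u_jp>-c_j\quad(k\le j\le k+2),\\ u_{k+2}p>c_{k+2},\qquad\|p\|<8/(k+2).\end{gathered} \tag{6.5}$$

These finitely many strict inequalities persist on the closed $\delta_k$-neighborhood $U_k$ of the arc, for some $\delta_k\in(0,1]$. In particular $U_k\subseteq B(3)$. Let $g_k=\min_{p\in U_k}(u_{k+2}p-c_{k+2})>0$.

The open convex cone $\Gamma_k=\{d:d_2>d_1/(k+4)>0\}$ contains $u_k,u_{k+1},u_{k+2}$. Choose $\gamma_k>0$ with
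$$\operatorname{conv}\{u_k,u_{k+1},u_{k+2}\}+B(\gamma_k)\subseteq\Gamma_k .$$

*Step 2: the kernel.* Put
$$h_j(p)=\tfrac12(u_jp-c_j)_+^2,\qquad r_j(p)=\tfrac12(\|p\|-8/j)_+^2 .$$
Choose $\rho_k\in(0,3]$ such that $h_j$ and $r_j$ vanish on $B(\rho_k)$ for all $j\le k$. Then choose positive numbers $\lambda_1,\lambda_2,\dots$ successively, so small that for all $k\ge1$

$$\begin{gathered}\lambda_{k+1}\le\lambda_k/2,\qquad44\lambda_k\le\delta_k^2,\qquad22\lambda_{k+3}\le\gamma_kg_k\lambda_{k+2},\\ \omega(\eta)\ge18/\rho_k\quad\text{for }0<\eta\le22\lambda_k.\end{gathered} \tag{6.6}$$

Define $H=\sum_j\lambda_j(h_j+r_j)$ and $D=H^*$.

The function $H$ is finite and convex, and its gradient is Lipschitz. The partial sum $\sum_j\lambda_jr_j$ is strictly convex, vanishes only at $0$, and grows quadratically. The same therefore holds for $H$. By conjugacy, $D$ is a finite, differentiable, strongly convex kernel, and $D^*=H$.

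On $B(3)$, both $h_j+r_j$ and the norm of its gradient are at most $11$. On $U_k$, by (6.5), $h_j$ vanishes for $j<k$ and $r_j$ vanishes for $j\le k+2$. Consequently

$$H\le22\lambda_k,\qquad\|\nabla H\|\le22\lambda_k,\qquad\nabla H\in\Gamma_k\qquad\text{on }U_k. \tag{6.7}$$

To see the last assertion, note that the terms $j=k,k+1,k+2$ contribute a nonnegative combination of $u_k,u_{k+1},u_{k+2}$ with total weight at least $g_k\lambda_{k+2}$. The later terms contribute a vector of norm at most $22\lambda_{k+3}\le\gamma_kg_k\lambda_{k+2}$.

*Step 3: the asymmetry.* Let $0<\eta\le\lambda_1/2$, and choose $k$ with $22\lambda_{k+1}\le\eta\le22\lambda_k$. Then $H\le\eta$ on $B(\rho_k)$, so Fenchel's inequality gives $S_\eta(D)\subseteq B(2\eta/\rho_k)$.

On $\|p\|=9$ we have $H\ge\lambda_1r_1\ge\eta$. By convexity, $H(p)\ge\eta\|p\|/9$ for $\|p\|\ge9$, and this gives $B(\eta/9)\subseteq S_\eta(D)$. Therefore $\kappa_D(\eta)\le18/\rho_k\le\omega(\eta)$.

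*Step 4: one iteration.* Suppose that $\bar x$ has positive coordinates and $f(\bar x)\le2$. Let $s=f(\bar x)/\bar x_2$ and $k=\lfloor1/s\rfloor$.

The model majorizes the linear function $x\mapsto\nabla f(\bar x)x$, so $f_\beta^*(\nabla f(\bar x))\le0$. Comparing $z^*$ with $\nabla f(\bar x)$ in (1.2) gives
$$\alpha^*\le tH(q(s))\le22t\lambda_k .$$

On the other hand, $f^*$ is the indicator function of the unit disc centered at $(-1,0)$. Hence $y=z^*+(1,0)$ has norm at most $1$, and

$$\alpha^*\ge\|\bar x\|-y\bar x\ge\frac{\|\bar x\|}2\Big\|y-\frac{\bar x}{\|\bar x\|}\Big\|^2=\frac{\|\bar x\|}2\,\|z^*+q(s)\|^2 .$$

Since $t\le\bar x_1\le\|\bar x\|$, these two estimates and (6.6) give $-z^*\in U_k$. By (6.7), the step $d=d^*=t\nabla H(-z^*)$ lies in $\Gamma_k$ and satisfies $d_1\le\bar x_1$.

We have $s-1/(k+4)\le4/(k(k+4))\le4s^2$, and $s^2\le1/\bar x_1$ by (6.4). Convexity now yields

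$$f(\bar x)-f(\bar x+d)\le q(s)d\le8s^3d_1\le8\cdot2^{3/2}\int_{\bar x_1}^{\bar x_1+d_1}\tau^{-3/2}\,d\tau. \tag{6.8}$$

*Step 5: summation.* At each SS both coordinates increase and $f$ does not. By induction, Step 4 applies throughout the run. Summing (6.8) bounds the total decrease of $f$ by $32\sqrt2/\sqrt{2499}<1$. This proves (i).

For (ii), let $\tilde h_j(p)=\frac12(|u_jp|-c_j)_+^2$ and define

$$D_t^*=t\Big(\sum_j\lambda_jr_j+\sum_{j:\,1+1/j\le t}\lambda_j\tilde h_j\Big).$$

As in Step 2, each $D_t$ is a finite, differentiable, strongly convex kernel, and it is even. The function $D_t^*$ is nondecreasing in $t$, which gives (P4). It majorizes $t\sum_j\lambda_jr_j$, which has the form (2.1), and this gives (P5).

Use $t=1+1/k$, with $k$ as in Step 4. The second sum then runs over $j\ge k$. By (6.5), $\tilde h_j=h_j$ near $U_k$ for $k\le j\le k+2$, and the later terms obey the same bounds as before. Thus $D_t^*/t$ satisfies (6.7), and Steps 4 and 5 apply unchanged. Finally, $s=f(\bar x)/\bar x_2$ is nonincreasing along the run, and therefore so is $t$. ∎

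Together, Theorems 4.3 and 6.4(i) settle which growth bounds on the asymmetry are sufficient. For $\omega\ge1$ and $t\equiv1$, the bound $\kappa_D\le\omega$ near zero guarantees convergence under (NS), for all kernels and all convex functions, if and only if $\liminf_{\eta\downarrow0}\omega(\eta)<\infty$. Part (ii) shows that monotonicity of $t_i$ cannot be omitted from the second alternative of (S).

Part (i) also defeats the three-level algorithm. Keep all cuts, accept an SS whenever (3.1) holds, and take $\varepsilon_l>0$. In the $l$th call use the constant value $t=\underline t_l=l\bar x_1/(l+1)$, computed at the start of the call. Each call terminates, by (NS) and because $f$ is bounded below.

If $\bar x_1$ remained bounded, so would $\|\bar x\|\le\bar x_1+2$. The stopping tests give $\alpha^*\to0$ and $z^*\to0$, so (1.4) with $y=0$ would imply $f(\bar x)\to0$, contrary to (i). Hence $\underline t_l\to\infty$, and yet $f(\bar x)>1$ throughout.

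## 7. Extensions

### 7.1. The constrained case

Let $X$ be a closed convex set containing the starting point, and replace $f$ and $f_\beta$ with their sums with the indicator function of $X$. Relations (1.3)–(1.5) remain valid [Fr02, section 8.1]. The proofs in sections 4 and 5 do not use finiteness of $f$ outside $X$, so their results hold, under the same hypotheses, for minimization over $X$.

### 7.2. Lagrangian relaxation

Let $f(x)=\max\{c(u)+xh(u):u\in U\}$, where $c$ and $h$ are affine and $U$ is compact and convex. Suppose that $h(u)=0$ has a solution in $U$. With the cutting plane model, the dual master problem yields $u_i\in U$ with $h(u_i)=z_i$ and $c(u_i)=-f_i^*(z_i)$ [Fr02, section 9.2].

Under the hypotheses of Theorem 4.2, (4.3) gives a subsequence along which $h(u_i)\to0$ and $c(u_i)\to v(\Pi)$. By weak duality, its cluster points maximize $c$ over $\{u\in U:h(u)=0\}$. Neither a constraint qualification nor an optimal multiplier is needed.

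## 8. Comparisons

### 8.1. Other bundle approaches

The algorithms, the axioms (P1)–(P5) and (P5′), and the null step theory are Frangioni's. So is the reduction of convergence to asymptotic complementary slackness [Fr02, Theorem 6.3]. His theorems remain the appropriate ones when $f$ is $^*$-compact and nothing is known about the symmetry of $D_t$.

Convergence without compactness is classical for quadratic stabilization [CL93], and Kiwiel [Ki99] obtained it for Bregman distances. These arguments use a three-point identity, which is unavailable for a general function of the displacement. Recent complexity analyses [DG23, LZ26a, LZ26b] concern quadratic stabilization. In that setting they give much better estimates than Theorem 4.4, which counts only serious steps and is not claimed to be tight.

### 8.2. Proximal and descent methods

With $f_\beta=f$, the method becomes the anisotropic proximal point algorithm. Laude and Patrinos [LP23] study it for monotone inclusions and smooth, strictly convex kernels, and obtain subsequential convergence results in the anisotropic case. For powers of certain norms, the rate in [OBLP23, Theorem 3.3] depends on the diameter of a level set, unless the iteration is modified by averaging with an anchor point. Exact minimization over balls of an arbitrary norm is analyzed in [GR25]. Theorem 4.2 gives convergence in value of the unmodified iteration for every even kernel, without bounded level sets or existence of a minimizer. It does not assert convergence of the iterates.

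The situation of Theorem 2.2(iii) amounts to an angle condition. For smooth descent methods, results of that kind without bounded iterates are known; see [WQJ97]. The main content of our positive results lies in the cases where no angle condition holds.

The idea of selecting an iteration at which the current vector interacts weakly with all earlier steps is related to Jones's convergence proof for projection pursuit [Jo87]. The supremum of affine functions in Theorem 6.3 follows Rockafellar's construction for cyclically monotone data [Ro70, section 24]. Bolte and Pauwels [BP22] construct convex counterexamples for other algorithms by prescribing the geometry of level sets.

## 9. Conclusions

A weak symmetry condition on the stabilizing term can replace $^*$-compactness in both the two-level and the three-level generalized bundle algorithm. For families generated by a kernel, the condition is (0.2). It cannot be relaxed to any divergent bound on the asymmetry. For semialgebraic kernels, it characterizes convergence of all block sums on all convex functions. We do not characterize the individual kernels that give convergence in one fixed dimension, and this question is left open.
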